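\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\umin}{\mu_{\min}}
\newcommand{\umax}{\mu_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Near-Optimal Inner Iterations for the Complex-Shifted Systems\\ in Block Alpha-Circulant Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block $\alpha$-circulant preconditioners for diffusion-based covariance operators lead to systems $(A-\lambda I)\chi=b$ with $A$ real symmetric and $\lambda$ non-real. Tabeart, G\"urol, Pearson and Weaver bounded the asymptotic convergence factor $\rho$ of Chebyshev semi-iteration for these systems by the factor for the shift $\Re(\lambda)$. We replace this estimate by explicit upper and lower bounds that hold at every iteration. Let $2\beta$ be the angle that the spectral interval of $A$ subtends at $\lambda$. Our first method is a closed-form average of the first $p$ Chebyshev iterates. Its relative residual is at most $(1+\cos\beta)\rho^p$, and its worst case is within $9\%$ of the polynomial minimax value for every $p$ and every non-real shift. Our second method replaces the $p$ complex matrix--vector products by $2p$ real ones, and has relative residual at most $(1+\cos\beta)^2\rho^{2p}/\sin\beta$. Among linear methods with $2p$ real products and coefficients fixed in advance, it is optimal within a factor of five for every $p$, and its constant is asymptotically exact. All results assume exact arithmetic.
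\end{abstract}

\section{Introduction}

A diffusion-based covariance operator is applied by solving $\ell$ successive systems with one symmetric positive definite matrix $A\in\R^{N\times N}$. These solves can be collected into a block bidiagonal all-at-once system and preconditioned by a block $\alpha$-circulant matrix \cite{LN,MPW}. A scaled Fourier transform across the blocks reduces each application of the preconditioner to independent sub-problems
\begin{equation}\label{eq:sub}
B\chi=b,\qquad B=A-\lambda I,\qquad b\in\C^N,
\end{equation}
one for each $\lambda=\lambda_j=\alpha^{1/\ell}e^{2\pi i(j-1)/\ell}$. At most two of these shifts are real.

Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} solve \eqref{eq:sub} by Chebyshev semi-iteration (CI), which is linear and needs no inner products. Suppose that the spectrum of $A$ lies in $[\umin,\umax]$, that $\lambda\notin\R$, and that $\Re(\lambda)<\umin$. Their main result \cite[Theorem 4]{TGPW} bounds the asymptotic convergence factor $\rho$ of CI by
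\begin{equation}\label{eq:source}
\rho<\sigma:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{\umax-\Re(\lambda)}{\umin-\Re(\lambda)}.
\end{equation}
They also show that CI need not attain the minimax value
\begin{equation}\label{eq:minimax}
E_p=\min_{\deg\Omega\le p,\ \Omega(0)=1}\ \max_{\mu\in[\umin,\umax]}|\Omega(\mu-\lambda)|.
\end{equation}
They retain CI because the optimal polynomial is defined through a system of nonlinear equations.

More than \eqref{eq:source} is known. The exact value of $\rho$ is classical \cite{Man}. The standard explicit estimates for general $p$ and $\lambda$ are
\begin{equation}\label{eq:freund}
\rho^p\le E_p\le\frac{2}{\rho^{-p}+\rho^p};
\end{equation}
see Freund and Ruscheweyh \cite{FR} and Freund \cite{Fr}. The ratio of these bounds tends to two. Problem \eqref{eq:minimax} has been solved in closed form for $p=1$ \cite{OS}, and for all $p$ when $\Re(\lambda)$ is the midpoint of the interval \cite{FR,BLO}, a case excluded by $\Re(\lambda)<\umin$. For general shifts, Yuditskii \cite{Yu} described the solution through elliptic functions, and Peherstorfer \cite{Pe} gave elementary asymptotics as $p\to\infty$.

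These results count products of $A$ with complex vectors, each of which costs two real products. It is well known that a real initial residual keeps the Krylov basis real, and that \eqref{eq:sub} can be reduced to a real problem (cf.\ \cite{AK,Fr}). For instance, the initial guess $-\Im(b)/\Im(\lambda)$ has a real residual, after which CI gains a factor $\rho^2$ for every two real products. However, this guess can enlarge the residual by the factor $\|B\|_2/|\Im(\lambda)|$, which is unbounded under mesh refinement.

In this paper we give explicit near-optimal methods for both ways of counting, for every non-real shift. Section~\ref{sec:prelim} constructs the polynomials used by both methods. In Section~\ref{sec:complex} we replace \eqref{eq:freund} by elementary bounds that determine $E_p$ within a factor $1.089$ for all $p$, and we attain the upper bound by averaging CI iterates. In Section~\ref{sec:real} we consider linear methods with fixed coefficients and $2p$ real products. We give a short recurrence with residual bound $C\rho^{2p}$, where $C$ stays bounded as $\umax\to\infty$, and we prove that neither $\rho^2$ nor $C$ can be reduced in this class. Section~\ref{sec:num} evaluates the bounds for the test problem of \cite{TGPW}, and Section~\ref{sec:concl} concludes.

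\section{Complex-shifted sub-problems}\label{sec:prelim}

Throughout, $A$ is real symmetric with spectrum in $[\umin,\umax]$, where $\umin<\umax$, and $\lambda\in\C\setminus\R$. No definiteness is needed. The initial guess is zero and arithmetic is exact. For an analytic function $f$ we write $\tilde f(\zeta)=\overline{f(\bar\zeta)}$. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$.

\subsection{Parameters of the shifted system}

Let $L=(\umax-\umin)/2$ and
\[
X=\frac{(\umax+\umin)I-2A}{2L},\qquad z=\frac{\umax+\umin-2\lambda}{2L}.
\]
Then $B=L(zI-X)$ and the spectrum of $X$ lies in $[-1,1]$. Moreover, $1/E_p$ is the maximum of $|P(z)|$ over polynomials $P$ of degree at most $p$ with $|P|\le1$ on $[-1,1]$. Define
\[
w=\sqrt{\frac{\umin-\lambda}{\umax-\lambda}}=|w|e^{i\beta},\qquad \Re(w)>0 .
\]
After conjugating \eqref{eq:sub} if necessary, we have $0<\beta<\pi/2$, and $2\beta$ is the angle subtended by $[\umin,\umax]$ at $\lambda$. Our bounds use the quantities
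\begin{gather*}
q=\tan\frac\beta2,\qquad c=\cos\beta=\frac{1-q^2}{1+q^2},\qquad s=\sin\beta=\frac{2q}{1+q^2},\\
\zeta_0=\frac{1-w}{1+w},\qquad \rho=|\zeta_0|,\qquad t=\frac{1-|w|}{1+|w|},\qquad \theta_p=\frac{1-t^{2p}}{1+t^{2p}}.
\end{gather*}
The variables $x$, $\zeta$ and $\xi$ are always related by
\[
x=\frac{\zeta+\zeta^{-1}}2,\qquad \xi=\frac{\zeta-t}{1-t\zeta}.
\]
The map $\zeta\mapsto\xi$ is an automorphism of the unit disc that commutes with conjugation and with inversion. At $\zeta=\zeta_0$ we have
\[
x=z,\qquad \xi=\frac{|w|-w}{|w|+w}=-iq.
\]
The $j$-th CI iterate $\chi_j$ has residual $T_j(X)b/T_j(z)$, where $T_j(z)=(\zeta_0^j+\zeta_0^{-j})/2$. Hence $\rho$ is the factor in \eqref{eq:source}. When $\Re(\lambda)<\umin$, that inequality follows from $\rho+\rho^{-1}=|z-1|+|z+1|>2\Re(z)=\sigma+\sigma^{-1}$.

\begin{lem}\label{lem:par}
We have $|t|<\rho$ and $c\,\theta_p\le(1-\rho^{2p})/(1+\rho^{2p})$. The second inequality is strict for $p\ge2$.
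\end{lem}
\begin{proof}
Since
\[
\frac{1-\rho^2}{1+\rho^2}=\frac{2\Re(w)}{1+|w|^2}=c\,\theta_1<\theta_1,
\]
the first claim holds. The function $H(y)=\tanh(p\artanh y)$, with $H(1)=1$, maps $(1-r^2)/(1+r^2)$ to $(1-r^{2p})/(1+r^{2p})$. Its derivative at $y=\tanh u$ is $p\cosh^2u/\cosh^2(pu)$, so $H$ is concave on $[0,1]$, strictly so for $p\ge2$. As $H(0)=0$, we obtain $cH(\theta_1)\le H(c\theta_1)$, strictly for $p\ge2$.
\end{proof}

\subsection{A pair of auxiliary polynomials}

Fix $p\ge1$ and put $\delta=t^p$. For real $a$ and $d$ define
\begin{equation}\label{eq:f}
f(\zeta;a,d)=\Bigl(a+\frac{d\delta}{\xi}\Bigr)(a+id\xi)+i\zeta^p(a-d\delta\xi)\Bigl(a+\frac{id}{\xi}\Bigr).
\end{equation}
After expansion, the terms that contain $\xi$ are $ad\,[\,i\xi(1-\delta\zeta^p)-(\zeta^p-\delta)/\xi\,]$. Their poles cancel, and \eqref{eq:f} is a polynomial of degree at most $p$:
\begin{multline}\label{eq:fexp}
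f(\zeta;a,d)=a^2+id^2\delta+(ia^2+d^2\delta)\zeta^p\\
+ad\sum_{j=0}^{p-1}\bigl[i(\zeta-t)t^j-(1-t\zeta)t^{p-1-j}\bigr]\zeta^j .
\end{multline}
Let $f_1=f(\cdot\,;1,q)$ and $f_2=f(\cdot\,;q,1)$, and define $\nu_1,\nu_2>0$ by
\[
\nu_1^2=4(1+q^2)(1+q^2\delta^2),\qquad \nu_2^2=4(1+q^2)(q^2+\delta^2).
\]
For $m=1,2$ set
\begin{equation}\label{eq:PY}
\begin{aligned}
P_m(x)&=\frac{f_1(\zeta)f_m(1/\zeta)+f_1(1/\zeta)f_m(\zeta)}{\nu_1\nu_m},\\
Y_m(\zeta)&=\frac{f_1(\zeta)\tilde f_m(1/\zeta)-f_1(1/\zeta)\tilde f_m(\zeta)}{\nu_1\nu_m}.
\end{aligned}
\end{equation}
Under $\zeta\mapsto1/\zeta$ the first expression is unchanged and the second changes sign. Therefore $P_m$ is a polynomial in $x$ of degree at most $p$, and $Y_1Y_2$ is a polynomial in $x$ of degree at most $2p$.

\begin{lem}\label{lem:aux}
For $m=1,2$ and $|\zeta|=1$ we have $|P_m(x)|^2+|Y_m(\zeta)|^2=1$. In addition,
\[
|P_1(z)|=\frac{\rho^{-p}}{1+c\theta_p},\qquad
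|P_2(z)|=\rho^{-p}\sqrt{\frac{1-c\theta_p}{1+c\theta_p}},\qquad Y_2(\zeta_0)=0 .
\]
\end{lem}
\begin{proof}
Let $|\zeta|=1$, so that $|\xi|=1$. With $u=a+d\delta\bar\xi$ and $v=\zeta^p(a-d\delta\xi)$, definition \eqref{eq:f} gives
\[
\begin{pmatrix}f(\zeta;a,d)\\ f(1/\zeta;a,d)\end{pmatrix}
=\begin{pmatrix}u&iv\\ i\bar v&\bar u\end{pmatrix}
\begin{pmatrix}a+id\xi\\ a+id\bar\xi\end{pmatrix}.
\]
The matrix has orthogonal columns of squared length $2(a^2+d^2\delta^2)$. The vector on the right has squared length $2(a^2+d^2)$. Hence $|f_m(\zeta)|^2+|f_m(1/\zeta)|^2=\nu_m^2$. Since $\tilde f_m(1/\zeta)=\overline{f_m(\zeta)}$ on the circle, the first claim is Lagrange's identity
\[
|a_1d_1+a_2d_2|^2+|a_1\bar d_2-a_2\bar d_1|^2=(|a_1|^2+|a_2|^2)(|d_1|^2+|d_2|^2).
\]

Now put $\omega=\zeta_0^p$. Substituting $\xi=-iq$ and $\xi=i/q$ into \eqref{eq:f} gives
\begin{align*}
f_1(\zeta_0)&=(1+q^2)(1+i\delta),\\
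f_1(1/\zeta_0)&=i\omega^{-1}(1+q^2)(1-i\delta),\\
f_2(\zeta_0)&=2(q^2+i\delta)-i\omega(1-q^2)(1+i\delta),\\
f_2(1/\zeta_0)&=2i\omega^{-1}(q^2-i\delta)-(1-q^2)(1-i\delta).
\end{align*}
It follows that
\[
P_1(z)=\frac{i}{\omega}\,\frac{(1+q^2)(1+\delta^2)}{2(1+q^2\delta^2)},\qquad
P_2(z)=\frac{i}{\omega}\sqrt{\frac{q^2+\delta^2}{1+q^2\delta^2}} .
\]
These have the stated moduli, because
\[
1+c\theta_p=\frac{2(1+q^2\delta^2)}{(1+q^2)(1+\delta^2)},\qquad
1-c\theta_p=\frac{2(q^2+\delta^2)}{(1+q^2)(1+\delta^2)}.
\]
Finally, $\xi=iq$ and $\xi=-i/q$ give $f_2(\bar\zeta_0)=i\bar\omega(1+q^2)(1-i\delta)$ and $f_2(1/\bar\zeta_0)=(1+q^2)(1+i\delta)$. Thus $\tilde f_2(\zeta_0^{\pm1})=-i\omega f_1(\zeta_0^{\pm1})$, and so $Y_2(\zeta_0)=0$.
\end{proof}

\section{Solving the sub-problems via averaged Chebyshev semi-iteration}\label{sec:complex}

Write $f_1=\sum_j a_j\zeta^j$, with coefficients read from \eqref{eq:fexp}. Then $P_1$ is a multiple of $\sum_{j=0}^p\pi_jT_j$, where $\pi_0=\sum_k a_k^2$ and $\pi_j=2\sum_k a_ka_{k+j}$ for $j\ge1$. Our first method returns
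\begin{equation}\label{eq:avg}
\hat\chi_p=\frac{\sum_{j=0}^p\pi_jT_j(z)\,\chi_j}{\sum_{j=0}^p\pi_jT_j(z)},\qquad\text{for which}\qquad
b-B\hat\chi_p=\frac{P_1(X)b}{P_1(z)}.
\end{equation}
For a prescribed $p$, this complex-weighted average needs one more stored vector than CI and no further products with $A$. We now show that it is close to optimal.

\subsection{A Schwarz lemma for symmetric matrix functions}

The lower bound rests on the following estimate, in which $q\in(0,1)$ is arbitrary and $c$, $s$ depend on $q$ as above. Let $J=\diag(1,-1)$ and $\mathbf 1=(1,1)^\top$.

\begin{lem}\label{lem:schwarz}
Let $W$ be a $2\times2$ analytic matrix function on the unit disc that is real symmetric on $(-1,1)$. Suppose that $\|W\|_2\le1$, $W(-\xi)=JW(\xi)J$, and $\det W(0)\le d^2$ for some $d\in[0,1)$. Put $k=\frac12\mathbf 1^\top W\mathbf 1$ and $\theta=(1-d^2)/(1+d^2)$. Then
\[
k(q)\le\frac1{c+\theta}.
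\]
If $c^2+\theta^2\le1$, then also $k(q)\le(q+d)/(1+qd)$.
\end{lem}
\begin{proof}
Replacing $W$ by $rW$ and letting $r\uparrow1$, we may assume that $\|W\|_2<1$. Then $C=(I+W)(I-W)^{-1}$ has positive definite Hermitian part and satisfies $C(-\xi)=JC(\xi)J$. In particular, $C(0)=\diag(cy_1,cy_2)$ for some $y_1,y_2>0$. The condition
\[
\det W(0)=\frac{(cy_1-1)(cy_2-1)}{(cy_1+1)(cy_2+1)}\le d^2
\]
is equivalent to
\begin{equation}\label{eq:det}
y_1+y_2\ge\theta/c+c\theta\,y_1y_2 .
\end{equation}
For $v\in\R^2$, the Herglotz representation provides a positive measure $m_v$ of mass $v^\top C(0)v$ such that
\[
v^\top C(\pm q)v=\int\frac{c}{1\mp s\cos\vartheta}\,dm_v(\vartheta).
\]
Half the sum of the two integrands is at most $1/c$, and half their difference has modulus at most $s/c$. The half-sum and half-difference of $C(q)$ and $C(-q)$ are the diagonal and off-diagonal parts of $C(q)$. Writing $\eta=C_{12}(q)$, we obtain $C_{jj}(q)\le y_j$ and $2|\eta v_1v_2|\le s(y_1v_1^2+y_2v_2^2)$ for all $v$. The latter gives
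\begin{equation}\label{eq:off}
\eta^2\le(1-c^2)y_1y_2 .
\end{equation}
Thus $0\prec I+C(q)\preceq M:=\left(\begin{smallmatrix}1+y_1&\eta\\ \eta&1+y_2\end{smallmatrix}\right)$. Since $W=I-2(I+C)^{-1}$,
\[
k(q)\le1-\mathbf 1^\top M^{-1}\mathbf 1=\frac{y_1y_2-(1-\eta)^2}{\det M}.
\]
Using \eqref{eq:det} and then \eqref{eq:off}, we find
\begin{align*}
\det M-(c+\theta)\bigl(y_1y_2-(1-\eta)^2\bigr)
&\ge\frac{c+\theta}{c}+(1-c)(1-\theta)y_1y_2-\eta^2+(c+\theta)(1-\eta)^2\\
&\ge(c+\theta)\Bigl(\frac1c-\frac{\eta^2}{1+c}+(1-\eta)^2\Bigr)\\
&=(c+\theta)\frac{(1+c-c\eta)^2}{c(1+c)}\ge0 .
\end{align*}
This proves the first bound.

If $c^2+\theta^2\le1$, then $d>0$ and $q\ge q_1:=(1-d)/(1+d)$. The first bound, applied at $q_1$, reads
\[
k(q_1)\le\frac{1+d^2}{1+2d-d^2}=\frac{q_1+d}{1+q_1d}.
\]
As $|k|<1$ on the disc, the Schwarz--Pick lemma gives
\[
\artanh k(q)\le\artanh k(q_1)+\artanh q-\artanh q_1\le\artanh d+\artanh q,
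\]
which is the second bound.
\end{proof}

\subsection{Convergence of the inner problem at every iteration}

\begin{thm}\label{thm:complex}
For every $\lambda\notin\R$ and every $p\ge1$,
\begin{equation}\label{eq:main1}
(c+\theta_p)\rho^p\le E_p\le K_p:=(1+c\,\theta_p)\rho^p .
\end{equation}
The iterate \eqref{eq:avg} satisfies $\|b-B\hat\chi_p\|_2\le K_p\|b\|_2$, and
\begin{equation}\label{eq:ratio}
\frac{K_p}{E_p}\le\min\Bigl\{\sqrt{\tfrac{32}{27}},\ \frac{1+t^{2p}}{1-t^{2p}}\Bigr\}<1.089 .
\end{equation}
\end{thm}
\begin{proof}
The bound $E_p\le K_p$ and the residual bound follow from Lemma~\ref{lem:aux} and \eqref{eq:avg}.

For the lower bound, let $P$ be an extremal polynomial, scaled so that $\max_{[-1,1]}|P|=1$ and $\zeta_0^pP(z)=\rho^p/E_p$. We first recall why $P$ satisfies a Pell identity (cf.\ \cite{FR,BLO}). Suppose that $|P|=1$ at no more than $p$ points of $[-1,1]$. Choose $\Delta$ of degree at most $p$ that agrees with $P$ at these points and vanishes at $z$. For small $\epsilon>0$, the polynomial $P-\epsilon\Delta$ has smaller norm and the same value at $z$, a contradiction. So $1-P\tilde P$ has at least $p+1$ distinct zeros in $[-1,1]$. It is non-negative there and has degree at most $2p$. Hence
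\[
1-P\tilde P=(1-x^2)Q^2
\]
for a real polynomial $Q$, possibly zero, of degree at most $p-1$.

We complete $P$ to a unitary matrix, as is also done in quantum signal processing \cite{LYC}. Write $P=P_{\rm re}+iP_{\rm im}$ with real polynomials, put $y=\frac12(\zeta-\zeta^{-1})Q(x)$, and define
\[
S(\xi)=\zeta^p\begin{pmatrix}y+P_{\rm re}(x)&P_{\rm im}(x)\\ P_{\rm im}(x)&y-P_{\rm re}(x)\end{pmatrix}.
\]
The entries are real polynomials in $\zeta$. On the unit circle $y$ is purely imaginary and $|y|^2+|P|^2=1$, so $S$ is unitary there. Hence $\|S\|_2\le1$ in the disc. We also have
\[
\det S=-\zeta^{2p},\qquad (1,i)\,S\,(1,i)^\top=2\zeta^pP(x).
\]
With $D=\diag(1,i)$, set
\[
W(\xi)=\tfrac12\bigl(D\,S(-i\xi)\,D+\bar D\,S(i\xi)\,\bar D\bigr).
\]
This is an analytic contraction, and it is real symmetric for real $\xi$. Since $\bar D=JD$, we have $W(-\xi)=JW(\xi)J$. Since $\xi=0$ corresponds to $\zeta=t$,
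\[
\det W(0)=-S_{11}(0)S_{22}(0)=t^{2p}-S_{12}(0)^2\le t^{2p}.
\]
Lemma~\ref{lem:schwarz} therefore applies with $d=|t|^p$ and $\theta=\theta_p$. Here $k(q)=\Re(\zeta_0^pP(z))=\rho^p/E_p$, which proves \eqref{eq:main1}.

It remains to prove \eqref{eq:ratio}. Put $r=c\theta_p$, so that $K_p/E_p=(1+r)k(q)$. By \eqref{eq:main1} this is at most $(1+c\theta_p)/(c+\theta_p)\le1/\theta_p$. If $c^2+\theta_p^2\ge1$, then $(c+\theta_p)^2\ge\max\{1+2r,4r\}$, and so
\[
(K_p/E_p)^2\le\max_{0\le r\le1}\frac{(1+r)^2}{\max\{1+2r,4r\}}=\frac98<\frac{32}{27}.
\]
Otherwise, the second bound of Lemma~\ref{lem:schwarz} and the Cauchy--Schwarz inequality give
\[
1-k(q)^2\ge\frac{(1-q^2)(1-d^2)}{(1+qd)^2}\ge r .
\]
In this case $(K_p/E_p)^2\le(1+r)^2(1-r)\le32/27$.
\end{proof}

Theorem~\ref{thm:complex} compares with earlier results as follows.
\begin{itemize}
\item By Lemma~\ref{lem:par}, $K_p\le2/(\rho^{-p}+\rho^p)\le1/|T_p(z)|$, and the first inequality is strict for $p\ge2$. Thus $K_p$ improves on both \eqref{eq:freund} and the CI bound of \cite[Proposition 1]{TGPW}.
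\item The bound $E_p\le(1+\cos\beta)\rho^p$ holds for all $p$, and its constant is the smallest possible for each $\lambda$. As $B$ is normal, it also bounds the relative residual of GMRES.
\item The limit of $E_p/\rho^p$ is known from \cite{Pe,Yu}. Theorem~\ref{thm:complex} adds the explicit estimate $0\le1+c-E_p/\rho^p\le2t^{2p}$, which is uniform in the shift and the interval.
\item The two sides of \eqref{eq:main1} differ by $(1-c)(1-\theta_p)\rho^p$. They coincide when $t=0$, which is the case solved in \cite{FR}, and in the limit $c\to1$ of a real shift outside the interval.
\end{itemize}

\section{Solving the sub-problems via real matrix--vector products}\label{sec:real}

Theorem~\ref{thm:complex} leaves little room for improvement among complex polynomial methods, so we enlarge the class. A \emph{real method with $n$ products} forms vectors $u_1,\dots,u_n\in\R^N$, where $u_j$ is a real linear combination of
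\[
\Re(b),\ \Im(b),\ Au_1,\ \dots,\ Au_{j-1},
\]
and returns $\chi=\sum_j\gamma_ju_j$ with $\gamma_j\in\C$. All coefficients depend only on $n$, $\lambda$, $\umin$ and $\umax$. The products $Au_1,\dots,Au_n$ yield both $\chi$ and its residual. With this count, $p$ steps of CI form a real method with $2p$ products, as does \eqref{eq:avg}.

Let $E_n^\R$ be the infimum, over real methods with $n$ products, of the worst-case ratio $\|b-B\chi\|_2/\|b\|_2$. The worst case is taken over all $b\ne0$ and all real symmetric $A$ with spectrum in $[\umin,\umax]$.

\subsection{Residual polynomials and a short recurrence}

We first identify the residuals of real methods, and show that Algorithm~\ref{alg} produces all of them. The degree condition below is a bound on the McMillan degree, and the reduction by rotations is modelled on the lattice factorizations of filter bank theory \cite{Va}.

\begin{algorithm}[ht]
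\caption{Chebyshev recurrence with one real product per step}\label{alg}
\textbf{Input:} $X$, $b$, plane rotations $O_1,\dots,O_n$, scalars $\gamma_1,\dots,\gamma_n\in\C$\\
1: Set $(v_1,v_2)=(\Re(b),\Im(b))$, $(v_1',v_2')=(0,0)$, $\chi=0$.\\
2: \textbf{for} $j=1,\dots,n$\\
3: \quad $(v_1,v_2)\leftarrow(v_1,v_2)O_j^\top$ and $(v_1',v_2')\leftarrow(v_1',v_2')O_j^\top$.\\
4: \quad $u_j=v_2$ and $\chi\leftarrow\chi+\gamma_ju_j$.\\
5: \quad $(v_2,v_2')\leftarrow(2Xu_j-v_2',\,u_j)$.\\
6: \textbf{end for}\\
\textbf{Output:} $\chi$
\end{algorithm}

\begin{lem}\label{lem:real}
The residual of a real method with $n$ products has the form $\phi(X)b+\psi(X)\bar b$, where $\phi$ and $\psi$ are complex polynomials with
\begin{equation}\label{eq:adm}
\phi(z)=1,\qquad\psi(z)=0,\qquad \deg\phi,\ \deg\psi,\ \deg(\phi\tilde\phi-\psi\tilde\psi)\le n .
\end{equation}
Conversely, every pair satisfying \eqref{eq:adm} is realized by Algorithm~\ref{alg} for suitable $O_j$ and $\gamma_j$. The worst-case relative residual of the method is $\max_{[-1,1]}(|\phi|+|\psi|)$.
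\end{lem}
\begin{proof}
We represent the vector $y_1(X)\Re(b)+y_2(X)\Im(b)$ by the polynomial row $(y_1,y_2)$. Let $V_j$ be the real span of the constant real rows and of $xu_1,\dots,xu_j$. The definition of a real method says that $u_j\in V_{j-1}$.

For real $x$, the map $b\mapsto\phi(x)b+\psi(x)\bar b$ on $\C=\R^2$ has a real polynomial matrix $R(x)$, and every real $2\times2$ polynomial matrix arises in this way. We have
\[
(1,i)R=(\phi+\psi,\ i(\phi-\psi)),\qquad \det R=\phi\tilde\phi-\psi\tilde\psi,\qquad \|R\|_2=|\phi|+|\psi| .
\]
Thus \eqref{eq:adm} says that $(1,i)R(z)=(1,i)$ and that $R$ and $\det R$ have degree at most $n$. The last assertion of the lemma follows by expanding $b$ in a real orthonormal eigenbasis of $A$. Equality is attained with $N=1$.

The residual of a real method is represented by
\begin{equation}\label{eq:row}
(1,i)R=(1,i)-L(z-x)\sum_{j=1}^n\gamma_ju_j .
\end{equation}
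This gives the condition at $z$ and shows that the rows of $R$ lie in $V_n$. Any two rows in $V_j$ can be written as $y+axu_j$ and $y'+a'xu_j$, with $y,y'\in V_{j-1}$ and $a,a'\in\R$. Their determinant is
\[
\det(y;y')+x\bigl(a\det(u_j;y')+a'\det(y;u_j)\bigr).
\]
By induction, rows in $V_j$ and their determinants have degree at most $j$. This proves \eqref{eq:adm}.

For the converse, expand $R=\sum_{j=0}^nR_jU_j(x)$ and put $G(\zeta)=\sum_jR_j\zeta^j$. Then
\[
(\zeta-\zeta^{-1})R=\zeta G(\zeta)-\zeta^{-1}G(1/\zeta).
\]
The determinant of the left side has no power of $\zeta$ above $n+2$. The determinant of the right side is $\zeta^2\det G(\zeta)$ plus powers not above $n$. Hence $\deg\det G\le n$.

If $n\ge1$, the coefficient $\det R_n$ of $\zeta^{2n}$ in $\det G$ therefore vanishes. Choose a rotation $O_1$ such that the first column of $R_nO_1^\top$ is zero. Then
\[
G_1=(G-G(0))\,O_1^\top\diag(1,\zeta^{-1})
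\]
is a polynomial matrix, and both $G_1$ and $\det G_1$ have degree at most $n-1$. Repeating this step gives rotations $O_j$ and constant real matrices $C_j$ with
\[
G=\sum_{j=0}^nC_j\Lambda_j,\qquad \Lambda_0=I,\qquad \Lambda_j=\diag(1,\zeta)\,O_j\Lambda_{j-1}.
\]

Let $\mathcal U$ be the linear map that sends $\zeta^j$ to $U_j(x)$ for $j\ge-1$, where $U_{-1}=0$. For every polynomial $g$ we have $\mathcal U[\zeta g]=2x\,\mathcal U[g]-\mathcal U[g/\zeta]$. By induction, after step $j$ of Algorithm~\ref{alg} the rows of $\mathcal U[\Lambda_j]$ represent $v_1,v_2$, the rows of $\mathcal U[\Lambda_j/\zeta]$ represent $v_1',v_2'$, and all four lie in $V_j$. So the algorithm is a real method, and the rows of $R=\mathcal U[G]$ lie in $V_n$.

Since $u_j\in V_{j-1}$, the complex span of $V_n$ is spanned by the constant rows and the rows $(z-x)u_j$. Hence $(1,i)R=r_0-L(z-x)\sum_j\gamma_ju_j$ for a constant row $r_0$ and some $\gamma_j\in\C$. Setting $x=z$ gives $r_0=(1,i)$, which is \eqref{eq:row}.
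\end{proof}

The proof constructs $O_j$ and $\gamma_j$ by scalar operations, so they can be computed once for each shift.

\subsection{Convergence of the inner problem with real products}

Our second method is Algorithm~\ref{alg} with $n=2p$ and
\begin{equation}\label{eq:pair}
\phi=\frac{P_1P_2}{P_1(z)P_2(z)},\qquad \psi=\frac{Y_1Y_2}{P_1(z)P_2(z)} .
\end{equation}

\begin{thm}\label{thm:real}
Let $\lambda\notin\R$ and $p\ge1$. The pair \eqref{eq:pair} satisfies \eqref{eq:adm} with $n=2p$. The resulting method has relative residual at most
\begin{equation}\label{eq:main2}
K^\R_{2p}:=\frac{(1+c\theta_p)^{3/2}}{(1-c\theta_p)^{1/2}}\,\rho^{2p}\le\min\Bigl\{K_p,\ \frac{(1+c)^2}{s}\,\rho^{2p}\Bigr\}.
\end{equation}
Moreover, $\frac15K^\R_{2p}<E^\R_{2p}\le K^\R_{2p}$.
\end{thm}
\begin{proof}
Write $K=K^\R_{2p}$. By Lemma~\ref{lem:aux}, $|P_1(z)P_2(z)|=1/K$ and $\psi(z)=0$. Clearly $\phi(z)=1$, and both polynomials have degree at most $2p$. On $[-1,1]$ we have $|Y_m|^2=1-|P_m|^2$, so
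\[
\phi\tilde\phi-\psi\tilde\psi=K^2\bigl(P_1\tilde P_1+P_2\tilde P_2-1\bigr).
\]
This also has degree at most $2p$, which proves \eqref{eq:adm}. By the Cauchy--Schwarz inequality,
\[
|\phi|+|\psi|=K\bigl(|P_1||P_2|+|Y_1||Y_2|\bigr)\le K\qquad\text{on }[-1,1].
\]
Lemma~\ref{lem:par} gives $(1+c\theta_p)/(1-c\theta_p)\le\rho^{-2p}$, that is, $K\le K_p$. The other bound in \eqref{eq:main2} follows from $\theta_p\le1$.

For the lower bound, take any pair satisfying \eqref{eq:adm} and put $\epsilon=\max_{[-1,1]}(|\phi|+|\psi|)$. The functions
\[
h=\zeta^n\phi/\epsilon\qquad\text{and}\qquad \zeta^n(\phi\tilde\phi-\psi\tilde\psi)/\epsilon^2
\]
are polynomials in $\zeta$. They are bounded by one on the unit circle, and hence in the disc. Evaluating the second at $\zeta_0$ gives $\rho^n|\phi(\bar z)|\le\epsilon^2$, that is, $|h(\bar\zeta_0)|\le\epsilon$. The pseudo-hyperbolic distance between $\zeta_0$ and $\bar\zeta_0$ equals that between $-iq$ and $iq$, which is $s$. The Schwarz--Pick lemma now gives $\rho^n/\epsilon=|h(\zeta_0)|\le\epsilon+s$. Therefore
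\begin{equation}\label{eq:lowreal}
E_n^\R\,(E_n^\R+s)\ge\rho^n .
\end{equation}
By \eqref{eq:main2}, $K\le2\rho^p$ and $sK\le4\rho^{2p}$. If $E^\R_{2p}\le K/5$, the left side of \eqref{eq:lowreal} with $n=2p$ would be at most $(\frac4{25}+\frac45)\rho^{2p}<\rho^{2p}$, a contradiction.
\end{proof}

We note three consequences.
\begin{itemize}
\item For the number of real products used by one CI step, the asymptotic convergence factor is $\rho^2$. In the setting of \eqref{eq:source}, this is smaller than $\sigma^2$.
\item As $\umax\to\infty$ with $\umin$ and $\lambda$ fixed, $2\beta$ tends to $|\arg(\umin-\lambda)|>0$. The prefactor $(1+c)^2/s$ therefore remains bounded.
\item Since $K^\R_{2p}\le K_p$, the guarantee is never worse than that of CI, even for small budgets or nearly real shifts.
\end{itemize}

\subsection{Optimal constant for the real minimax problem}

We now show that the prefactor in \eqref{eq:main2} cannot be reduced. We use the following inequality of Duffin and Schaeffer \cite{DS}. If $\Pi$ is a real polynomial of degree at most $n$ with $|\Pi|\le1$ on $[-1,1]$, then
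\begin{equation}\label{eq:DS}
|\Pi(x)|\le\tfrac12\bigl(|\zeta|^n+|\zeta|^{-n}\bigr),\qquad 0<|\zeta|<1 .
\end{equation}

\begin{thm}\label{thm:limit}
For every fixed interval $[\umin,\umax]$ and every fixed $\lambda\notin\R$,
\[
\lim_{p\to\infty}\frac{E^\R_{2p}}{\rho^{2p}}=\frac{(1+\cos\beta)^2}{\sin\beta}.
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:real}, the number $\Gamma=\limsup_p\rho^{2p}/E^\R_{2p}$ is positive, and it suffices to show that $\Gamma\le s/(1+c)^2$. Along a sequence of even $n\to\infty$, choose pairs $(\phi_n,\psi_n)$ that satisfy \eqref{eq:adm} and for which $\epsilon_n=\max_{[-1,1]}(|\phi_n|+|\psi_n|)$ obeys $\rho^n/\epsilon_n\to\Gamma$. Regard
\[
h_n=\zeta^n\phi_n/\epsilon_n,\qquad g_n=\zeta^n\psi_n/\epsilon_n
\]
as functions of $\xi$. They are bounded by one in the disc, so along a subsequence they converge locally uniformly to analytic functions $h$ and $g$. These satisfy $|h(-iq)|=\Gamma$ and $g(-iq)=0$.

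As in the previous proof, $|h_n\tilde h_n-g_n\tilde g_n|\le|\zeta|^n$. Hence $h\tilde h=g\tilde g$. Evaluating at $-iq$ gives $\tilde h(-iq)=0$, that is, $h(iq)=0$.

For $|\tau_1|=|\tau_2|=1$, apply \eqref{eq:DS} to the real polynomial
\[
\Pi=\frac{\tau_1\phi_n+\bar\tau_1\tilde\phi_n+\tau_2\psi_n+\bar\tau_2\tilde\psi_n}{2\epsilon_n}.
\]
Multiplying by $2|\zeta|^n$ and passing to the limit gives $|\tau_1h+\bar\tau_1\tilde h+\tau_2g+\bar\tau_2\tilde g|\le1$ in the disc. At any fixed point we can write $h\tilde h=g\tilde g=re^{2i\vartheta}$ with $r\ge0$, and choose $\tau_1,\tau_2$ so that all four terms are non-negative multiples of $e^{i\vartheta}$. Thus $|h|+|\tilde h|+|g|+|\tilde g|\le1$. Since $|g|+|\tilde g|\ge2|h\tilde h|^{1/2}$, we conclude that
\begin{equation}\label{eq:half}
|h(\xi)|^{1/2}+|h(\bar\xi)|^{1/2}\le1 .
\end{equation}
The radial boundary values of $h$ satisfy the same inequality almost everywhere.

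The function $F=h/\bigl((1+iq\xi)^3(q+i\xi)\bigr)$ is bounded and analytic, because $h(iq)=0$. On the unit circle $|q+i\xi|=|1+iq\xi|$, and the Poisson kernel for the point $-iq$ is $(1-q^2)/|1-iq\xi|^2$. As $|F|^{1/2}$ is subharmonic,
\[
|F(-iq)|^{1/2}\le\int_{|\xi|=1}\frac{(1-q^2)\,|h(\xi)|^{1/2}}{|1+q^2\xi^2|^2}\,\frac{|d\xi|}{2\pi}
\le\frac12\,\frac{1-q^2}{1-q^4}=\frac1{2(1+q^2)} .
\]
The second inequality uses \eqref{eq:half} and the invariance of $|1+q^2\xi^2|$ under conjugation. Hence
\[
\Gamma=2q(1+q^2)^3|F(-iq)|\le\frac{q(1+q^2)}2=\frac{s}{(1+c)^2}.\qedhere
\]
\end{proof}

\begin{rem}
Suppose that one first makes the residual real, as in the introduction, and then applies the best polynomial $\Pi$ of degree at most $n-1$ with $\Pi(z)=1$. The worst-case relative residual is $\max_{[-1,1]}|(x-z)\Pi(x)|/|\Im(z)|$. Minimizing it is the Ahlfors problem studied by Eichinger and Yuditskii, and \cite[Theorem 1.1]{EY} gives the asymptotic value $2(1+c)\rho^n/s$. Since $2>1+c$, that approach does not reach the constant of Theorem~\ref{thm:limit}.
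\end{rem}

\section{Numerical illustration}\label{sec:num}

Theorems~\ref{thm:complex} and~\ref{thm:real} give guaranteed budgets for each sub-problem with a non-real shift. To reach a relative residual $\varepsilon<1$, the two methods need at most
\begin{equation}\label{eq:budget}
2\left\lceil\frac{\ln\bigl((1+c)/\varepsilon\bigr)}{\ln(1/\rho)}\right\rceil
\qquad\text{and}\qquad
2\left\lceil\frac{\ln\bigl((1+c)^2/(s\varepsilon)\bigr)}{2\ln(1/\rho)}\right\rceil
\end{equation}
real products, respectively. When the preconditioner acts on a real vector, conjugate shifts have conjugate right-hand sides, so only one system in each pair needs to be solved. Either method then gives a fixed real linear preconditioner, as an outer CI requires.

Table~\ref{tab} evaluates \eqref{eq:budget} for the diffusion problem of \cite[Section 5]{TGPW} with $\ell=10$, $n_x=100$ and $\alpha=1$. Here $\umin\approx1.04934$ and $\umax\approx204.971$. For comparison, it lists the least $2p$ with $2/(r^{-p}+r^p)\le\varepsilon$. The choice $r=\sigma$ underlies the resource allocation in \cite{TGPW}, and $r=\rho$ corresponds to \eqref{eq:freund}. The entries are values of the formulas, not measured iteration counts.

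\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|cccc}
Shift&$\beta$&$\sigma$&$\rho$&$r=\sigma$&$r=\rho$&Theorem~\ref{thm:complex}&Theorem~\ref{thm:real}\\ \hline
$\lambda_2$&0.590&0.934&0.911&424&314&312&170\\
$\lambda_3$&0.452&0.887&0.871&242&212&210&116\\
$\lambda_4$&0.303&0.850&0.842&178&170&170&96\\
$\lambda_5$&0.152&0.826&0.825&154&152&152&90\\ \hline
Total&&&&998&848&844&472
\end{tabular}
\caption{Number of real matrix--vector products given by each estimate for $\varepsilon=10^{-6}$.}
\label{tab}
\end{table}

At this tolerance, Theorem~\ref{thm:complex} shows that no complex polynomial method can save more than a few products over \eqref{eq:freund} in the worst case. The method of Theorem~\ref{thm:real} saves about $44\%$.

\section{Conclusions}\label{sec:concl}

We have replaced the asymptotic estimate \eqref{eq:source} by two-sided bounds that hold for every non-real shift and every even number of real products. An explicit average of CI iterates solves the polynomial minimax problem within a factor $1.089$, without any nonlinear equations. A short recurrence with the same number of real products squares the convergence factor. Its prefactor is bounded under mesh refinement and is asymptotically the smallest possible among real methods with fixed coefficients.

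Our analysis concerns the inner problems in exact arithmetic. We have not studied the rounding behaviour of Algorithm~\ref{alg}, or the effect of the inner tolerance on the outer iteration.

\end{document}
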